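# The burn-in of lifted samplers: an exponential slowdown and the worst-case factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted samplers for partially-ordered state-spaces have asymptotic variances that are never much more than twice those of their Metropolis–Hastings (MH) counterparts. We determine how far this guarantee extends to the burn-in, defined as the run length needed for ergodic averages to have a small bias from every starting point. On a finite state-space, lifting multiplies the burn-in by at most a constant times $\log(2/\pi_{\min})$, where $\pi_{\min}$ is the smallest target probability. We show that this order is attained, with Barker locally-balanced proposals. We then construct a bounded-degree Ising model on $n$ spins for which, with these proposals and the coordinatewise order, MH needs $O(n^2)$ iterations and the lifted sampler needs more than $3^{n/19}$, for every valid rule for switching direction. The couplings have both signs and are exponentially large; exponentially large parameters are necessary for such a separation. The same separation holds for a suitably designed Bayesian variable-selection problem.

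**Keywords:** Ising model; Markov chain Monte Carlo; mixing time; non-reversible Markov chains; Peskun ordering; variable selection.

## 1. Introduction

### 1.1. Lifted samplers: context and existing guarantees

Let $\pi$ be a target distribution on a finite partially-ordered set $\mathcal X$. A lifted sampler carries a direction $\nu\in\{-1,+1\}$ and proposes only moves that follow it. In variable selection, for instance, it keeps adding covariates until a proposal is rejected, and then starts deleting them. The idea was used for totally-ordered spaces by Gustafson (1998) and Diaconis, Holmes and Neal (2000). The partially-ordered framework is that of Gagnon and Maire (2024a).

Three kernels are involved in the analysis: the lifted kernel $P_\rho$, the MH kernel $P_{\rm MH}$ from which it is built, and the reversible kernel $P_{\rm rev}$ that draws a new direction at each iteration. For every function $f$ on $\mathcal X$, the asymptotic variances satisfy

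$$
\mathrm{var}(f,P_\rho)\le \mathrm{var}(f,P_{\rm rev})\le 2\,\mathrm{var}(f,P_{\rm MH})+\mathbb V\mathrm{ar}_\pi f. \tag{1}
$$

The first inequality is due to Andrieu and Livingstone (2021). The second was proved in general by Gagnon and Maire (2024b), who also showed that the factor 2 is optimal. The asymptotic Peskun ordering of Gagnon and Maire (2024a) gives conditions under which that factor can be brought close to 1.

These results suggest that lifting is a safe modification of an MH algorithm. Asymptotic variances, however, do not depend on the starting point, and users rarely start from $\pi$. We ask whether a guarantee like (1) also holds for the time needed to forget the starting point.

### 1.2. Our contribution: the limits of the guarantee

It does not, and we identify the factor that replaces 2. Write $L:=\log(2/\pi_{\min})$, where $\pi_{\min}:=\min_{\mathbf x}\pi(\mathbf x)$.

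We show that lifting multiplies the burn-in by $O(L)$ at most (Theorem 1). We also show that a factor of order $L$ occurs for the Barker locally-balanced sampler on a suitable partially-ordered set (Theorem 2). By contrast, with a total order and nearest-neighbour moves, lifting at most doubles mean hitting times (Proposition 1).

We next show that the slowdown can be exponential in the dimension in the two applications considered by Gagnon and Maire (2024a), for the algorithms used in their experiments. Theorem 3 gives an Ising model and Corollary 1 a variable-selection posterior. Both are designed for the purpose and have extreme parameter values. In the second, one model carries at least 90% of the posterior mass, and MH finds it in $O(n^2)$ iterations from anywhere. Started from the empty model, the lifted sampler is unlikely to visit it within $3^{n/19}$ iterations.

### 1.3. Organization of the paper

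Section 2 defines the samplers and the burn-in, and reviews related work. Section 3 presents the worst-case factor. Section 4 is devoted to the Ising model and to variable selection. Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2. Lifted samplers and their burn-in

### 2.1. Generic algorithm

We assume that $|\mathcal X|\ge2$ and that $\pi$ is positive. The neighbourhoods $\mathbf N(\mathbf x)$ are those of a connected undirected graph without loops, in which adjacent states are comparable. We denote by $\mathbf N_{+1}(\mathbf x)$ the neighbours above $\mathbf x$, and by $\mathbf N_{-1}(\mathbf x)$ those below.

The kernel $P_{\rm MH}$ uses a proposal distribution $q_{\mathbf x}$ with support $\mathbf N(\mathbf x)$. Let $q_{\mathbf x,\nu}$ be $q_{\mathbf x}$ conditioned on $\mathbf N_\nu(\mathbf x)$. Set

$$
T_\nu(\mathbf x,\mathbf y):=q_{\mathbf x,\nu}(\mathbf y)\wedge\frac{\pi(\mathbf y)\,q_{\mathbf y,-\nu}(\mathbf x)}{\pi(\mathbf x)},\qquad \mathbf y\in\mathbf N_\nu(\mathbf x),
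$$

and $T_\nu(\mathbf x,\mathbf y):=0$ for other $\mathbf y$.

From $(\mathbf x,\nu)$, the lifted kernel $P_\rho$ moves to $(\mathbf y,\nu)$ with probability $T_\nu(\mathbf x,\mathbf y)$. It moves to $(\mathbf x,-\nu)$ with probability $\rho_\nu(\mathbf x)$, and otherwise stays put. The switching rule $\rho$ is *valid* if

$$
0\le\rho_\nu(\mathbf x)\le1-T_\nu(\mathbf x,\mathcal X),\qquad
\rho_\nu(\mathbf x)-\rho_{-\nu}(\mathbf x)=T_{-\nu}(\mathbf x,\mathcal X)-T_\nu(\mathbf x,\mathcal X). \tag{2}
$$

This is Algorithm 2 of Gagnon and Maire (2024a). By their Proposition 1, it leaves $\bar\pi:=\pi\otimes\mathcal U\{-1,+1\}$ invariant. Their Algorithm 1, which switches at every rejection, corresponds to $\rho^{\rm w}_\nu(\mathbf x):=1-T_\nu(\mathbf x,\mathcal X)$.

Off the diagonal, $P_{\rm rev}:=(T_{-1}+T_{+1})/2$. For $\mathbf x\ne\mathbf y$, we have

$$
\pi(\mathbf x)T_\nu(\mathbf x,\mathbf y)=\pi(\mathbf y)T_{-\nu}(\mathbf y,\mathbf x),\qquad
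P_{\rm rev}(\mathbf x,\mathbf y)\ge\tfrac12P_{\rm MH}(\mathbf x,\mathbf y). \tag{3}
$$

The inequality holds because conditioning increases the proposal probabilities.

Our examples use the Barker locally-balanced proposals of Zanella (2020), that is, $q_{\mathbf x}(\mathbf y)\propto g(\pi(\mathbf y)/\pi(\mathbf x))$ with $g(u)=u/(1+u)$. Let $c(\mathbf x)$ and $c_\nu(\mathbf x)$ be the sums of these weights over $\mathbf N(\mathbf x)$ and $\mathbf N_\nu(\mathbf x)$. Then, for $\mathbf y\in\mathbf N_\nu(\mathbf x)$,

$$
P_{\rm MH}(\mathbf x,\mathbf y)=\frac{g(\pi(\mathbf y)/\pi(\mathbf x))}{c(\mathbf x)\vee c(\mathbf y)},\qquad
T_\nu(\mathbf x,\mathbf y)=\frac{g(\pi(\mathbf y)/\pi(\mathbf x))}{c_\nu(\mathbf x)\vee c_{-\nu}(\mathbf y)}. \tag{4}
$$

We call a move *improving* if it increases $\pi$. We write $\kappa(\mathbf x)$ for the number of improving moves from $\mathbf x$, and $\kappa_\nu(\mathbf x)$ for the number of those in direction $\nu$.

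### 2.2. Burn-in

For any of these kernels $P$, let $\mathbf X_k$ be the position in $\mathcal X$ after $k$ iterations. We define the *burn-in* as

$$
\tau(P):=\min\Big\{t\ge1:\ \max_{\text{initial states}}\Big\|\frac1t\sum_{k=0}^{t-1}\mathbb P(\mathbf X_k\in\cdot\,)-\pi\Big\|_{\rm tv}\le\frac14\Big\}.
$$

It is the first run length at which the estimator of every probability $\pi(A)$ has a bias of at most $1/4$.

The averaging matters. A lifted chain can be periodic, as happens for a uniform target on a path, and its ordinary mixing time is then infinite for a harmless reason. The burn-in is not affected by periodicity.

### 2.3. Related work about convergence of non-reversible chains

Most general results on lifting limit the possible *acceleration*; see Chen, Lovász and Pak (1999), Apers, Ticozzi and Sarlette (2017) and Ramanan and Smith (2018). The closest work in the opposite direction is that of Vialaret and Maire (2020). They exhibit non-reversible variants of MH with smaller asymptotic variances and slower convergence. To our knowledge, neither the worst-case order of the slowdown nor a polynomial-versus-exponential separation was known for the samplers of Section 2.1.

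We draw on three earlier ideas.

- The proof of Theorem 1 starts from the $L^2$ contraction argument for non-reversible chains of Fill (1991).
- Ding and Peres (2013) and Hermon and Peres (2018) showed that a bounded change of edge weights can increase the mixing time of a reversible chain by an unbounded factor. They do so by steering the chain into a slow region. Theorem 2 uses this idea, with the steering produced by the direction variable.
- Quadratic functions on which local search takes exponentially many steps are known; see Haken and Luby (1988), Monien and Tscheuschner (2010) and Michel and Scott (2023). The counter in Section 4.1 is a variant of such constructions. A counter alone slows every local sampler. What we add is a set of exits that the reversible samplers take and the lifted sampler misses.

## 3. The worst-case effect of lifting on the burn-in

By (3), the spectral gap of $P_{\rm rev}$ is at least half that of $P_{\rm MH}$. This controls the fluctuations in position of a density on the lifted space, though not its fluctuation in direction. The latter is bounded, because there are only two directions, and this is enough for the following result.

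**Theorem 1.** *For every target, proposal and valid switching rule in the framework of Section 2.1,*

$$
\tau(P_\rho)\le(16L+96)\,\tau(P_{\rm MH}).
$$

The proof uses only the spectral gap of $P_{\rm MH}$. One might hope to remove the factor $L$ by using the stronger information that MH converges quickly from every state. This is not possible.

**Theorem 2.** *There are constants $C_1,C_2$ such that the following holds for every large enough integer $N$. There is a finite partially-ordered state-space, with a neighbourhood structure and a target satisfying $N\le L\le C_1N$, for which the samplers with Barker proposals satisfy*

$$
\tau(P_{\rm MH})\le C_2N,\qquad \tau(P_{\rho^{\rm w}})\ge N(N-1)/100 .
$$

*Thus the order $L$ in Theorem 1 is optimal.*

The mechanism is as follows. Suppose that a state is entered by an upward move and has two improving moves, one up and one down. MH takes each with probability close to $1/2$, whereas the lifted sampler almost always continues upward. At stationarity, this preference is offset by visits made with the opposite direction. During a steep ascent, such visits hardly occur, so the two samplers can follow different routes to the mode.

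This requires a choice of routes, which a path does not offer.

**Proposition 1.** *Let $\mathcal X=\{1,\dots,K\}$, with its usual order and nearest-neighbour moves. For every target, proposal and valid switching rule, the mean time for $P_\rho$ to reach position $y$ from $(x,\nu)$ is at most twice the mean time for $P_{\rm MH}$ to reach $y$ from $x$.*

## 4. Simulation of an Ising model: A case study

We now take $\mathcal X=\{-1,+1\}^n$, with the coordinatewise order, single-flip neighbourhoods and Barker proposals. By an Ising model, we mean a target whose logarithm is a polynomial of degree at most two. Let $\mathbf x^*:=(+1,\dots,+1)$.

**Theorem 3.** *There is a constant $C$ such that, for every large enough $n$ of the form $19m+6$, there is an Ising model on $n$ spins with the following properties. Its interaction graph has degree at most $24$, and $\pi(\mathbf x^*)\ge0.9$. Moreover:*

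*(i) $\tau(P_{\rm MH})\le Cn^2$ and $\tau(P_{\rm rev})\le Cn^2$.*

*(ii) For every valid $\rho$, the lifted sampler started at $(-1,\dots,-1)$, with either direction, avoids $\mathbf x^*$ up to time $3^{n/19}$ with probability at least $0.97$. In particular, $\tau(P_\rho)>3^{n/19}$.*

*(iii) $3^m\le L\le Cm^23^m$.*

We make three remarks.

First, the statement about $P_{\rm rev}$ shows that the slowdown comes from keeping the direction, and not from the modified acceptance probabilities. By (1), the lifted sampler nevertheless dominates $P_{\rm rev}$ in asymptotic variance for every function.

Second, the result covers the variance-optimal switching rule $\rho^*$ of Gagnon and Maire (2024a, Corollary 1).

Third, the slowdown is at least a constant times $L/(\log L)^4$. Theorem 1 is therefore optimal up to logarithmic factors even among bounded-degree Ising models. It also shows that an exponential slowdown requires exponentially large parameters.

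The model has two parts: a counter with an exponentially long improving path, and a mechanism for leaving that path.

### 4.1. The counter

Fix $m\ge3$. The counter has levels $k=0,\dots,m$. Level $k$ has spins $s_{k,1},\dots,s_{k,r_k}\in\{-1,+1\}$, where $r_0=1$ and $r_k=6$ for $k\ge1$. For $1\le k\le m$, let

$$
d_k:=s_{k,1}-s_{k,3}+s_{k,5},\qquad e_k:=s_{k,2}-s_{k,4}+s_{k,6},
$$

and let $d_{m+1}:=+1$ and $e_{m+1}:=-1$. We use the abbreviations $s_{k,0}:=d_{k+1}$ and $s_{k,r_k+1}:=e_{k+1}$, and call $(s_{k,0},\dots,s_{k,r_k+1})$ *row $k$*.

Let $W_k:=4\cdot3^k-2$, so that $W_k=3W_{k-1}+4$. Define

$$
H_0(\mathbf s):=\sum_{k=0}^m\sum_{j=0}^{r_k}J_{k,j}\,s_{k,j}\,s_{k,j+1},
$$

where $(J_{0,0},J_{0,1}):=(2,1)$ and, for $k\ge1$ and $W=W_{k-1}$,

$$
(J_{k,0},\dots,J_{k,6}):=(3W+4,\ 2W+3,\ 2W+3,\ W+2,\ W+2,\ 1,\ 1).
$$

For $\sigma\in\{-1,+1\}$, we define a sequence of flips $\Gamma_k(\sigma)$, called a *pass*, that takes levels $0,\dots,k$ from all $-\sigma$ to all $\sigma$. The pass $\Gamma_0(\sigma)$ flips $s_{0,1}$, and

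$$
\Gamma_k(\sigma):=s_{k,1},\ \Gamma_{k-1}(\sigma),\ s_{k,2},\ s_{k,3},\ \Gamma_{k-1}(-\sigma),\ s_{k,4},\ s_{k,5},\ \Gamma_{k-1}(\sigma),\ s_{k,6}. \tag{5}
$$

The pass $\Gamma_m(+1)$ has $\ell:=4\cdot3^m-3$ flips. Let $\gamma_0,\dots,\gamma_\ell$ be the configurations that it visits.

**Lemma 1.** *(a) The configurations $\gamma_i$ are exactly those in which every row has entries in $\{-1,+1\}$ and changes sign at most once.*

*(b) At any configuration, a flip changes $H_0$ by twice an odd integer.*

*(c) For $i<\ell$, the only flip that increases $H_0$ at $\gamma_i$ leads to $\gamma_{i+1}$. No flip increases $H_0$ at $\gamma_\ell$.*

### 4.2. The exits

We attach to level $k$ the affine functions

$$
\sigma(s_{k,0}-s_{k,j}+s_{k,j+1})-2,\qquad 1\le j\le r_k,\quad\sigma\in\{-1,+1\}. \tag{6}
$$

We also attach $s_{1,3}-s_{1,2}-1$ to level 1, and $s_{m,6}$ to level $m$. We call these $12m+4$ functions *detectors* and denote them by $\varphi_\alpha$. They take odd values in $[-9,9]$. A *checkpoint* is a configuration $\gamma_i$ at which some detector is positive.

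**Lemma 2.** *(a) At every configuration other than the $\gamma_i$, some detector is positive. At each $\gamma_i$, at most one is.*

*(b) The configuration $\gamma_\ell$ is a checkpoint and $\gamma_0$ is not. The pass enters and leaves every other checkpoint by downward flips.*

*(c) From any $\gamma_i$, the pass reaches a checkpoint within $4m+18$ flips.*

We add a variable $z_\alpha$ for each detector and a variable $w_k$ for each level, for a total of $n=19m+6$. It is convenient to code these new spins by $0$ (down) and $1$ (up). Let $Z_k$ be the sum of the $z_\alpha$ attached to level $k$. With $M:=5W_m$ and $w_{-1}=w_{m+1}:=0$, set

$$
H:=H_0(\mathbf s)+2\sum_\alpha z_\alpha\varphi_\alpha(\mathbf s)+M\sum_{k=0}^m w_k\Big(\sum_{j=1}^{r_k}s_{k,j}-7+14Z_k+14w_{k+1}\Big). \tag{7}
$$

The target of Theorem 3 is $\pi\propto e^{\beta H}$, with $\beta:=\log(100n\ell)$.

When a detector is positive, raising its variable $z_\alpha$ is improving. Raising the corresponding $w_k$ is then improving too, and this starts a cascade that drives every spin up. The reversible samplers are soon offered such an exit and take it. But an exit begins with an upward flip, and the lifted sampler crosses each intermediate checkpoint while moving down.

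### 4.3. Variable selection

Consider a normal linear regression with $n$ candidate covariates and known error variance 1. Given a model with design matrix $D_{\mathbf x}$, give the coefficients the Zellner prior $\mathcal N(0,(D_{\mathbf x}^\top D_{\mathbf x})^{-1})$. Let the covariates be included independently a priori, with a common probability $p$.

**Corollary 1.** *For $n$ as in Theorem 3, there are a full-rank $n\times n$ design matrix, a response vector and $p\in(0,1)$ for which the posterior distribution over models has $\pi(\mathbf x^*)\ge0.9$ and satisfies (i) and (ii) of Theorem 3. Here $\mathbf x^*$ is the full model, and the starting point in (ii) is the empty model.*

## 5. Discussion

The variance guarantee (1) has no analogue with a universal constant for the burn-in. The correct worst-case factor is of order $\log(2/\pi_{\min})$, and it can be exponential in the number of spins.

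Our examples describe the worst case and say little about typical data. The prior inclusion probability in Corollary 1, in particular, is extremely small. Theorem 3 concerns Barker proposals and the coordinatewise order, and we make no such claim for other proposals or orders. For Ising models with bounded degree, couplings and fields, $L=O(n)$, so Theorem 1 limits the slowdown to $O(n)$. We do not know whether it can be unbounded in that class.

The results suggest a simple precaution, which is to run the reversible sampler during the burn-in and to lift afterwards. This leaves the asymptotic variances of the lifted sampler unchanged.

## Appendix A: Proofs

### Proof of Theorem 1

Let $B:=\tau(P_{\rm MH})$. Let $\lambda_{\rm MH}$ and $\lambda$ be the right spectral gaps of $P_{\rm MH}$ and $P_{\rm rev}$. Both lie in $(0,2]$.

*Step 1: $1/\lambda\le2B$.* Take a centred eigenfunction $f$ of $P_{\rm MH}$ with eigenvalue $1-\lambda_{\rm MH}$, scaled so that $f(\mathbf x)=\max|f|=1$ for some $\mathbf x$. Starting from $\mathbf x$, the definition of $B$ gives

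$$
\frac1B\sum_{k<B}(1-\lambda_{\rm MH})^k\le\frac12 .
$$

If $\lambda_{\rm MH}\le1$, the left side is at least $1-\lambda_{\rm MH}B/2$, so $B\ge1/\lambda_{\rm MH}$. This is trivially true if $\lambda_{\rm MH}>1$. Finally, $\lambda\ge\lambda_{\rm MH}/2$ by (3).

*Step 2: the Dirichlet form.* Write $P=P_\rho$. Norms, inner products and the adjoint $P^*$ refer to $L^2(\bar\pi)$. For a probability density $u$ with respect to $\bar\pi$, set

$$
\mathcal D(u):=\frac12\sum_\nu\mathbb V\mathrm{ar}_\pi\,u(\cdot,\nu).
$$

The two means $\pi u(\cdot,\nu)$ are non-negative and sum to 2, so $\mathcal D(u)\ge\|u\|^2-2$.

Discarding the changes of direction from the Dirichlet form gives

$$
\langle u,(I-P)u\rangle\ge\frac14\sum_\nu\sum_{\mathbf x,\mathbf y}\pi(\mathbf x)T_\nu(\mathbf x,\mathbf y)\,[u(\mathbf x,\nu)-u(\mathbf y,\nu)]^2 .
$$

By the identity in (3), each inner sum is unchanged if $T_\nu$ is replaced by $T_{-\nu}$, and hence if it is replaced by $P_{\rm rev}$. Therefore

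$$
\langle u,(I-P)u\rangle\ge\lambda\,\mathcal D(u). \tag{8}
$$

*Step 3: reaching a density of bounded norm.* Let $K:=(I+P)/2$. Since $\|P^*u\|\le\|u\|$, (8) gives

$$
\|K^*u\|^2-2\le\|u\|^2-2-\tfrac12\langle u,(I-P)u\rangle\le(1-\lambda/2)(\|u\|^2-2).
$$

A point mass has a density $u_0$ with $\|u_0\|^2\le2/\pi_{\min}=e^L$. With $k_0:=\lceil4BL\rceil\ge2L/\lambda$, the density $u:=(K^*)^{k_0}u_0$ thus satisfies $\|u\|^2\le3$.

*Step 4: averaging.* Let $\bar u:=t^{-1}\sum_{k<t}(P^*)^ku$. By (8) and the non-negativity of densities,

$$
\lambda\,\mathcal D(\bar u)\le\frac1t\langle\bar u,u-(P^*)^tu\rangle\le\frac1t\langle\bar u,u\rangle\le\frac3t .
$$

The position marginal of $\bar u$ has density $\frac12\sum_\nu\bar u(\cdot,\nu)$, whose variance is at most $\mathcal D(\bar u)$. Its distance to $\pi$ is therefore at most $\frac12\sqrt{3/(\lambda t)}$. This is at most $1/8$ when $t\ge96B$.

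Delaying a time average of length $t$ by $j$ iterations changes its law by at most $j/t$ in total variation. The kernel $K^{k_0}$ performs a binomial number of iterations of $P$, with mean $k_0/2$. Replacing $u$ by $u_0$ thus adds at most $k_0/(2t)$ to the distance, which is at most $1/8$ when $t\ge4k_0$. Hence $\tau(P)\le\max\{96B,4k_0\}\le(16L+96)B$. ∎

### Proof of Theorem 2

We fix a large constant $\beta$ and then take $N\ge e^\beta$ large.

*The state-space.* For $0\le i<N$, there is a state $p_i$, and there are states $h_{i,j},a_{i,j},b_{i,j}$ for $0\le j\le3i$. There is one more state $o$, and $h_{N,j}$ stands for $o$ for every $j$. The neighbouring pairs are

$$
h_{i,j}\sim a_{i,j}\sim b_{i,j}\sim h_{i+1,(j-1)\vee0},\qquad a_{i,j}\sim h_{i+1,j+3},\qquad h_{i,0}\sim p_i .
$$

We assign ranks and unnormalized probabilities as follows.

| State | $h_{i,j}$ | $a_{i,j}$ | $b_{i,j}$ | $p_i$ | $o$ |
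|---|---|---|---|---|---|
| Rank | 0 | 1 | 2 | 1 | 0 |
| Weight | $e^{3\beta i}$ | $e^{\beta(3i+1)}$ | $e^{\beta(3i+2)}$ | $Ne^{3\beta i}$ | $N^2e^{3\beta N}$ |

One state is below another when its rank is smaller. Summing the weights gives $\pi(o)\ge1-20/N$ and $L=3\beta N+O(\log N)$.

The probabilities of neighbouring states differ by a factor of at least $e^\beta$. Every state other than $o$ has at most four neighbours, and $c(o)\le e^{-\beta}$. Thus $c$ and $c_\nu$ are within $4e^{-\beta}$ of $\kappa$ and $\kappa_\nu$.

Define *ideal* kernels by replacing, in (4), the numerator by the indicator of an improving move and $c,c_\nu$ by $\kappa,\kappa_\nu$. Each row of $P_{\rm MH}$ or $P_{\rho^{\rm w}}$ is within $O(e^{-\beta})$ of its ideal version in total variation, uniformly in $N$.

*The MH sampler.* The ideal chain moves from $h_{i,j}$ to $a_{i,j}$ with probability $1/2$. From $a_{i,j}$, it moves to $b_{i,j}$ or $h_{i+1,j+3}$, each with probability $1/2$. From $b_{i,j}$, it moves to $h_{i+1,(j-1)\vee0}$ with probability at least $1/2$.

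Let $Q$ be the kernel of the MH chain observed only outside $\{p_i\}$. It is obtained by counting a move to $p_i$ as a stay at $h_{i,0}$. With $\theta=3/4$, define

$$
V(h_{i,j})=\theta^j,\qquad V(a_{i,j})=0.95\,\theta^j,\qquad V(b_{i,j})=1.4\,\theta^j,\qquad V(o)=0 .
$$

For the ideal version of $Q$, the ratios $QV/V$ at the three types of states are at most

$$
\frac{1+0.95}{2},\qquad\frac{1.4+\theta^3}{2\cdot0.95},\qquad\frac{1.4+\theta^{-1}}{2\cdot1.4}.
$$

All three are below $0.98$. From a state other than $o$, a move multiplies $V$ by at most an absolute constant. For $\beta$ large, we thus have $QV\le0.99V$ outside $o$.

Stop the chain at $o$. After $k$ steps of $Q$, the mean of $V$ is at most $1.4\cdot0.99^k$. Since $V\ge0.95\,\theta^{3N}$ outside $o$, the mean number of steps of $Q$ is $O(N)$. Since $V(h_{i,0})=1$, the mean number of steps taken from the states $h_{i,0}$ is at most 140.

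By reversibility, each of the latter steps hides a sojourn at $p_i$ of mean length

$$
P_{\rm MH}(h_{i,0},p_i)/P_{\rm MH}(p_i,h_{i,0})=N.
$$

An initial sojourn at $p_i$ has mean length at most $3N$. Hence MH reaches $o$ in mean time $O(N)$ from every state.

By stationarity, a chain started at $o$ is elsewhere at any given time with probability at most $(1-\pi(o))/\pi(o)$. It follows that $\tau(P_{\rm MH})=O(N)$.

*The lifted sampler.* Start at $(h_{0,0},+1)$, and cut the trajectory into *rounds* at its successive visits to states of the form $(h_{i,j},+1)$. Rounds are finite almost surely, since $\bar\pi$ is invariant and positive.

The position can leave $h_{i,j}$ only when the direction is $+1$. Until $o$ is visited, the two ends of a round are therefore equal, or adjacent to a common pair $\{a_{i',j'},b_{i',j'}\}$. So a round changes $i$ by at most 1 and $j$ by at most 4. In particular, $o$ is not visited during the first $R:=N-1$ rounds.

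For $j\ge1$, an ideal round goes from $h_{i,j}$ to $a_{i,j}$ and then to $b_{i,j}$, with probability one. It then reaches $h_{i+1,j-1}$ after a number of attempts with mean at most 2. For $j=0$, it goes in the same way to $h_{i+1,0}$ with probability $1/2$. Otherwise it enters $p_i$, and an actual round that enters $p_i$ ends at $h_{i,0}$.

Apart from the sojourn at $p_i$, an ideal round has a bounded mean length. For $\beta$ large, each actual round can thus be coupled to an ideal one with failure probability at most $\delta:=1/100$. If $j_r$ is the second index at the start of round $r$, then

$$
\mathbb E[j_{r+1}-j_r\mid\text{past}]\le-(1-\delta)\,\mathbf 1\{j_r\ge1\}+4\delta,\qquad 0\le r<R .
$$

As $j_0=0$ and $j_R\ge0$, the mean number of these rounds with $j_r\ge1$ is at most $4\delta R/(1-\delta)\le R/20$. With probability at least $0.9$, at least $R/2$ of them therefore have $j_r=0$.

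A round with $j_r=0$ enters $p_i$ with probability at least $0.45$. By (3), the chain leaves $p_i$ with probability at most $1/N$ per iteration. Given the past, such a round thus lasts at least $N/10$ iterations with probability at least $0.4$. We then call it *long*.

The number of long rounds, minus the sum of their conditional probabilities, is a martingale with variance at most $R/4$. By Chebyshev's inequality, there are at least $R/10$ long rounds with probability at least $0.9-25/R\ge0.8$.

For $t\le N(N-1)/100$, the averaged law therefore gives mass at most $0.2$ to $o$, whereas $\pi(o)\ge0.9$. ∎

### Proof of Proposition 1

By symmetry and the strong Markov property, it suffices to treat $y=x+1$. Let $A:=\{1,\dots,x\}$, and let $S$ be the time to leave $A$.

The lifted chain can enter $A$ only at $(x,-1)$. At stationarity, it does so at a given iteration with probability $F:=\pi(x)T_{+1}(x,x+1)/2$, by (3). Decomposing according to the time since the last entry gives

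$$
\pi(A)\ge F\sum_{k\ge0}\mathbb P_{(x,-1)}(S>k)=F\,\mathbb E_{(x,-1)}S .
$$

The chain can leave $A$ only from $(x,+1)$, so $\mathbb E_{(x,+1)}S\le\mathbb E_{(x,-1)}S$. Since $T_{+1}(x,x+1)\ge P_{\rm MH}(x,x+1)$, both means are at most

$$
\frac{2\pi(A)}{\pi(x)P_{\rm MH}(x,x+1)}.
$$

This is twice the mean time from $x$ to $x+1$ for the birth-and-death chain $P_{\rm MH}$. ∎

### Proof of Lemma 1

Call a row *legal* if its entries are in $\{-1,+1\}$ and it changes sign at most once. A non-constant legal row $k$ has a *sign* $\sigma=s_{k,0}$. It also has a *front*, which is the last index at which its entry is $\sigma$. It is *complete* if its front is $r_k$. For $k\ge1$, the front determines $d_k$ and $e_k$:

| Front | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $d_k$ | $-\sigma$ | $\sigma$ | $\sigma$ | $-\sigma$ | $-\sigma$ | $\sigma$ | $\sigma$ |
| $e_k$ | $-\sigma$ | $-\sigma$ | $\sigma$ | $\sigma$ | $-\sigma$ | $-\sigma$ | $\sigma$ |

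If row $k$ is constant, then $d_k$ and $e_k$ equal its common value.

(a) Suppose that all rows are legal. If row $k\ge1$ is constant or has an even front, then $d_k=e_k$, and every lower row is constant with that value. If its front is 1, 3 or 5, then row $k-1$ is non-constant, with sign $\sigma$, $-\sigma$ or $\sigma$ respectively.

Comparing with (5) gives the following, by induction on $k$. When $(d_{k+1},e_{k+1})=(\sigma,-\sigma)$, the configurations of levels $0,\dots,k$ with legal rows are exactly those visited by $\Gamma_k(\sigma)$. Take $k=m$.

(b) Call the coefficient of a spin in $H_0$ its *field*. A flip changes $H_0$ by $-2$ times the product of the spin and its field. The field of $s_{0,1}$ is $2s_{0,0}+s_{0,2}$. For $k\ge1$, let $(\epsilon_1,\dots,\epsilon_6):=(1,1,-1,-1,1,1)$. The field of $s_{k,j}$ is then

$$
J_{k,j-1}s_{k,j-1}+J_{k,j}s_{k,j+1}+
\begin{cases}\epsilon_jW_{k-1}s_{k-1,1},&j\text{ odd},\\ \epsilon_js_{k-1,r_{k-1}},&j\text{ even}.\end{cases}
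$$

We have $J_{k,j-1}=J_{k,j}+W_{k-1}+1$ for odd $j$, and $J_{k,j-1}=J_{k,j}\ge1$ for even $j$. All entries of all rows are odd, so every field is odd.

(c) Consider a configuration with legal rows. For odd $j$, including at level 0, the field of $s_{k,j}$ has the sign of $s_{k,j-1}$. Flipping this spin increases $H_0$ exactly when the front of row $k$ is $j-1$.

Now let $j$ be even. If $s_{k,j-1}=s_{k,j+1}$, then both the spin and its field have this sign, so the flip decreases $H_0$. Otherwise, the field is $\epsilon_js_{k-1,r_{k-1}}$ and there are two cases.

- The front is $j$. By the table, row $k-1$ is constant and equal to $\epsilon_j\sigma$. The spin and its field both equal $\sigma$, so the flip decreases $H_0$.
- The front is $j-1$. Then row $k-1$ is non-constant with sign $\epsilon_j\sigma$. The flip increases $H_0$ exactly when row $k-1$ is complete.

Thus a flip increases $H_0$ if and only if it advances a front and, when $j$ is even, the row below is complete. Every flip of the pass meets this criterion.

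For uniqueness, let $k$ be the lowest non-constant row, which exists because row $m$ is non-constant. All higher rows have odd fronts, and so are incomplete. If row $k$ is incomplete, the criterion can hold only in row $k$. If it is complete, the criterion can hold only in row $k+1$. At $\gamma_\ell$, we have $k=m$ and this row is complete, so no flip qualifies. ∎

### Proof of Lemma 2

On a row with entries in $\{-1,+1\}$, the detector (6) is positive exactly when $(s_{k,0},s_{k,j},s_{k,j+1})=(\sigma,-\sigma,\sigma)$. Some such detector is therefore positive if and only if the row changes sign at least twice.

If the configuration is not one of the $\gamma_i$, take its highest illegal row. Its entries are in $\{-1,+1\}$, because it is row $m$ or the row above it is legal. One of its detectors is therefore positive.

At $\gamma_i$, only the two additional detectors can be positive. The detector $s_{m,6}$ is positive only at $\gamma_\ell$. The other is positive exactly when $(s_{1,2},s_{1,3})=(-1,+1)$. This occurs only within a pass $\Gamma_1(-1)$, between the consecutive downward flips of $s_{1,2}$ and $s_{1,3}$. This proves (a) and (b).

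For (c), the passes $\Gamma_1$ within $\Gamma_m(+1)$ alternate in sign and have nine flips each. By (5), at most two spins of each higher level are flipped between two consecutive such passes, before the first, or after the last. A checkpoint is thus reached within $2(9+2m)$ flips. ∎

### Proof of Theorem 3

*Step 1: properties of $H$.* The function $H$ has degree two. A counter spin interacts with at most six counter spins and one $w_k$. It appears in at most 17 detectors, each time with coefficient $\pm1$. A variable $z_\alpha$ has at most 8 neighbours, and $w_k$ has at most 21. The degree is thus at most 24.

The field of a counter spin in $H_0$ has modulus at most $4W_m$. The detectors add at most 34, and $M>4W_m+34$. From (7), we obtain two facts.

- (F1) Raising $w_k$ increases $H$ if $Z_k+w_{k-1}+w_{k+1}\ge1$, and decreases it otherwise.
- (F2) If $w_k=1$, then raising any $s_{k,j}$, or any $z_\alpha$ attached to level $k$, increases $H$.

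Every flip changes $H$ by at least 2 in absolute value. For a counter spin, the field remains odd, because the terms added to $H_0$ contribute even integers. For $z_\alpha$, the change is $\pm(2\varphi_\alpha+14Mw_k)$. For $w_k$, it has modulus at least $M$.

The proofs of (i), (ii) and the bound on $\pi(\mathbf x^*)$ use only the following property of the target:

$$
\pi(\mathbf y)\ge e^\beta\pi(\mathbf x)\quad\text{whenever }\mathbf y\in\mathbf N(\mathbf x)\text{ and }H(\mathbf y)>H(\mathbf x). \tag{9}
$$

Let $\eta:=ne^{-\beta}=1/(100\ell)$. By (9), we have $c\le\kappa+\eta$ and $c_\nu\le\kappa_\nu+\eta$. For an improving flip, the numerator in (4) is at least $1-\eta$.

By reversibility and (3), each of $P_{\rm MH}$, $P_{\rm rev}$ and $T_\nu$ is at most $\pi(\mathbf y)/\pi(\mathbf x)$ at $(\mathbf x,\mathbf y)$. The total probability of a non-improving flip is therefore at most $\eta$ per iteration.

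Call a state *dormant* if all the $z_\alpha$ and $w_k$ are zero. We identify $\gamma_i$ with the corresponding dormant state. At a dormant state, the improving flips are the counter flips that increase $H_0$ and the raising of the $z_\alpha$ with $\varphi_\alpha>0$. Lemmas 1 and 2 then give

$$
\kappa_{-1}(\gamma_i)\le1,\qquad\kappa_{+1}(\gamma_i)\le1,\qquad 0\le i\le\ell. \tag{10}
$$

Indeed, two improving flips exist only at the checkpoints with $i<\ell$. There the counter flip is downward and the flip of $z_\alpha$ is upward.

*Step 2: the reversible samplers.* Let $P$ be $P_{\rm MH}$ or $P_{\rm rev}$. Let $\hat P$ be obtained from $P$ by replacing each non-improving flip with a stay. By (3) and (4), every improving flip satisfies

$$
\hat P(\mathbf x,\mathbf y)\ge\frac1{8(\kappa(\mathbf x)\vee\kappa(\mathbf y))}\ge\frac1{8n}. \tag{11}
$$

We show that $\hat P$ is absorbed at $\mathbf x^*$ in mean time $O(n^2)$. We distinguish three classes of states:

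- *ignited* states, in which $w_k=1$ and $Z_k\ge1$ for some $k$;
- *quiet* states, which are dormant with no positive detector;
- *exposed* states, which are all the others.

Start from an ignited state, with $w_k=z_\alpha=1$ at level $k$. By (F1) and (F2), these two variables stay up forever. List the other $w$ variables in order of increasing distance from $k$, and then all the remaining spins. Once the predecessors of a spin in this list are up, raising it is improving and lowering it is not, whatever the other values. By (11), the chain is absorbed at $\mathbf x^*$ in mean time at most $8n^2$.

From an exposed state, at most two improving flips lead to an ignited state. If some $z_\alpha$ is up, raise the $w_k$ of its level. If none is up but some $w_k$ is, raise a $z_\alpha$ of that level. If the state is dormant, raise a $z_\alpha$ with $\varphi_\alpha>0$, and then the $w_k$ of its level.

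The ignited states form a closed set, so

$$
\sum_{t\ge0}\mathbb P(\mathbf X_t\text{ is not ignited},\ \mathbf X_{t+2}\text{ is ignited})\le2. \tag{12}
$$

By (11) and (12), the mean total time in exposed states is at most $2(8n)^2$.

At a checkpoint we have a better bound. There $\kappa\le2$, and a flip changes $\kappa$ by at most 25. Ignition within two iterations thus has probability at least $(8\cdot52)^{-2}$. By (12), the mean number of visits to checkpoints is bounded by an absolute constant.

By Lemma 2(a), a quiet state is a $\gamma_i$ that is not a checkpoint. Its only improving flip leads to $\gamma_{i+1}$ and has probability at least $1/16$. Every stretch of quiet states therefore ends at a checkpoint, after a mean time of at most $16(4m+18)$. The mean total time in quiet states is thus $O(m)$.

The mean absorption time is consequently at most $C_0n^2$, for an absolute constant $C_0$. Let $t:=\lceil20C_0n^2\rceil$, and couple $P$ with $\hat P$ until the first non-improving flip. For every initial state and $m$ large,

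$$
\frac1t\sum_{k<t}P^k(\mathbf x,\mathbf x^*)\ge1-\frac{C_0n^2}t-t\eta\ge0.9 .
$$

Averaging over $\mathbf x\sim\pi$ gives $\pi(\mathbf x^*)\ge0.9$. The averaged law is therefore within $0.1$ of $\pi$, which proves (i).

*Step 3: the lifted sampler.* For $i<\ell$, let $\nu_i$ be the direction of the flip from $\gamma_i$ to $\gamma_{i+1}$. By (4) and (10),

$$
T_{\nu_i}(\gamma_i,\gamma_{i+1})\ge\frac{1-\eta}{1+\eta}\ge1-2\eta .
$$

If $\gamma_i$ is not a checkpoint, it has no improving flip in direction $-\nu_i$. Then $T_{-\nu_i}(\gamma_i,\mathcal X)\le\eta$, and (2) forces $\rho_{-\nu_i}(\gamma_i)\ge1-3\eta$ for every valid $\rho$.

Consider the deterministic trajectory from $\gamma_0$ that moves from $(\gamma_i,\nu_i)$ to $(\gamma_{i+1},\nu_i)$, and from $(\gamma_i,-\nu_i)$ to $(\gamma_i,\nu_i)$. By Lemma 2(b), it never needs the second kind of transition at a checkpoint. Each of its first $\ell$ transitions therefore has probability at least $1-3\eta$ under $P_\rho$.

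The lifted sampler thus remains dormant up to time $\ell$ with probability at least $1-3\eta\ell=0.97$. For $t\le\ell$, its averaged law gives mass at most $0.03$ to $\mathbf x^*$. Since $\ell\ge3^{m+1}\ge3^{n/19}$, this proves (ii).

*Step 4: the size of $L$.* We have $M\le\max H-\min H=O(m3^m)$ and $1\le\beta=O(m)$. Also,

$$
\beta(\max H-\min H)\le L\le\beta(\max H-\min H)+(n+1)\log2 .
$$

This proves (iii). ∎

### Proof of Corollary 1

Code the models by $\mathbf x\in\{0,1\}^n$, and let $|\mathbf x|$ be the number of included covariates. Up to a constant, $\beta H=\mathbf x^\top A\mathbf x$ for a symmetric matrix $A$, whose diagonal holds the linear terms.

For small $\xi>0$, choose the design matrix $D$, the response $Y$ and the probability $p$ by

$$
D:=(I-\xi A)^{1/2},\qquad Y:=2\xi^{-1/2}D^{-1}\mathbf 1,\qquad \frac p{1-p}:=\sqrt2\,e^{-1/\xi}.
$$

Integrating out the coefficients gives

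$$
\pi(\mathbf x)\propto\Big(\frac p{1-p}\Big)^{|\mathbf x|}2^{-|\mathbf x|/2}\exp\Big\{\frac14Y^\top D_{\mathbf x}(D_{\mathbf x}^\top D_{\mathbf x})^{-1}D_{\mathbf x}^\top Y\Big\}.
$$

Let $A_{\mathbf x}$ be the principal submatrix of $A$ indexed by the included covariates. Up to a term that does not depend on $\mathbf x$,

$$
\log\pi(\mathbf x)=\frac1\xi\Big[\mathbf 1^\top(I-\xi A_{\mathbf x})^{-1}\mathbf 1-|\mathbf x|\Big]=\mathbf x^\top A\mathbf x+O(\xi),
$$

as $\xi\to0$ with $n$ fixed. Every flip changes $\beta H$ by at least $2\beta$, so (9) holds for small enough $\xi$. Steps 1 to 3 of the previous proof then apply. ∎
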